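# The Exact Cost of Being Fully Online in Decision-Making with Matrix Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the context in a sequential decision problem is a $d\times d$ matrix, the data are expensive to store, and one prefers procedures that use each observation once and discard it. We determine exactly how much accuracy this costs. The contexts are Gaussian, the reward parameters have fixed rank $r$ and Gaussian factors, and the sample size is proportional to $dr$, so the data consist of order $d^3$ numbers. We show that the smallest error attainable with $o(d^3)$ bits of memory and unlimited computation is given by a scalar Volterra equation. A polynomial-time Newton filter attains this error with $O(d^2\log d)$ bits. The filter is also asymptotically sufficient: its Gaussian output approximates the posterior even after the memory of any competing procedure is revealed. As consequences, we obtain entrywise intervals that stay calibrated after selection, and the exact optimal regret over a class of policies that includes greedy, softmax and Thompson sampling.

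*Keywords*: online inference, online decision-making, low-rank matrix, memory lower bounds, exact asymptotics.

## 1 Introduction

Images and other matrix-valued measurements increasingly serve as contexts for sequential decisions. Han, Sun and Zhang (2022) model this as follows. At time $t$ a context $X_t\in\mathbb R^{d\times d}$ arrives, an action $a_t\in\{0,1\}$ is chosen, and the reward is
$$y_t=a_t\langle M_1,X_t\rangle+(1-a_t)\langle M_0,X_t\rangle+\xi_t,\tag{1}$$
where $M_0$ and $M_1$ have rank $r$ and the noise has variance $\sigma^2$. To save storage, they require estimation and inference to be *fully online*, and they construct a procedure that keeps only a few matrices. This raises two questions. What is lost by discarding the data? What should be kept in their place?

Matrix contexts give these questions a particular shape. The parameter has about $2dr$ degrees of freedom, one context has $d^2$ entries, and a sample large enough for estimation has order $d^3$ entries. A procedure that holds a single context therefore already has memory quadratic in the number of parameters, which is where memory lower bounds for Gaussian linear regression end. The range that matters here lies between quadratic and cubic.

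We answer both questions throughout this range. Let the factors of $M_i$ have initial squared error $\epsilon_0\in(0,1)$ per column. Put $\varsigma=\sigma^2/r$ and
$$\psi(a,e)=\frac{1-a}{\varsigma+a^2+2(1-a)e}+\frac{a-e}{\varsigma+2a-a^2}.$$
Define $\epsilon(\cdot)$ and $\mathcal R(\cdot)$ by
$$\frac1{\epsilon(\alpha)}=\frac1{\epsilon_0}+\int_0^\alpha\psi\big(\epsilon(u),\epsilon(\alpha)\big)\,du,\qquad \mathcal R(\alpha)=r\big(2\epsilon(\alpha)-\epsilon(\alpha)^2\big).\tag{2}$$
Our contributions are the following.

- **Lower bound.** After $\alpha dr$ observations of an action, every procedure with $o(d^3)$ bits has squared Frobenius error at least $\mathcal R(\alpha)-o_p(1)$ (Theorem 3.2). With $O(d^3\log d)$ bits the error can be smaller by an arbitrarily large factor.
- **Matching algorithm.** A Newton filter with $O(d^2\log d)$ bits has error $\mathcal R(\alpha)+o_p(1)$ (Theorem 2.3). Further memory thus has no first-order value until it reaches the order of the data set.
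- **Inference.** The filter is asymptotically sufficient for the memory of any such procedure (Theorem 3.1). Its intervals stay calibrated on entries selected by that procedure (Corollary 3.3).
- **Decisions.** Acting greedily on the filter minimizes regret, including the leading constant, among fully online sign-symmetric policies (Theorem 4.1).

The results concern square matrices of fixed rank, a Gaussian prior, and known $r,\sigma,\epsilon_0$. The initial estimate may be arbitrarily weak, but we do not treat $\epsilon_0=1$.

### 1.1 Related Literature

**Online low-rank estimation and inference.** Jin, Kakade and Netrapalli (2016) analyze stochastic gradient descent on the factors. Han, Sun and Zhang (2022) add noise, adaptive actions and online debiasing. Yang and Sun (2026) study online hard thresholding. These papers prove upper bounds for particular algorithms. The intervals of Han, Sun and Zhang have frequentist coverage for a fixed linear form and, at constant signal-to-noise ratio, require $n\gg d^2$. Ours have coverage on average over the prior and over entries, at $n\asymp d$.

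**Exact asymptotics for streaming algorithms.** The closest exact result is that of Manoel, Krzakala, Tramel and Zdeborová (2017). They characterize the best streaming procedure within a class that passes on only coordinatewise marginals. Gaussian filters for online learning appear in Opper (1998), and treating linearization error as extra noise is classical (Jazwinski, 1970). Our algorithm belongs to this tradition. What is new is its exact error and its optimality among all procedures with subcubic memory.

**Memory lower bounds.** Following Raz (2016), Sharan, Sidford and Valiant (2019) proved that Gaussian regression in dimension $p$ with $p^2/4$ bits needs $\Omega(p\log\log(1/\varepsilon))$ samples for accuracy $\varepsilon$. OpenAI (2026) obtained $\Omega(p\log(1/\varepsilon))$ for $O(p^2)$ bits in the noiseless model. Superquadratic bounds are known for polynomial equations over finite fields (Garg, Raz and Tal, 2018) and for tensor problems (Dudeja and Hsu, 2024). These results give orders of magnitude. We know of no earlier exact risk under a superquadratic memory constraint. One step of our proof adapts the chi-square method for information-constrained inference (Acharya, Canonne and Tyagi, 2020; Dudeja and Hsu, 2024).

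### 1.2 Notations and Organization

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A pair $(A,B)$ of $d\times r$ matrices is treated as a vector in $\mathbb R^{2dr}$. The centered normal density with covariance $\Omega$ is $\phi_\Omega$, and $\phi_s=\phi_{sI}$. Limits are taken as $d\to\infty$ with $r$, $\sigma>0$, $\epsilon_0$ and a horizon $\bar\alpha$ fixed. Constants $c,C$ may depend on these four quantities.

Section 2 presents the model and the filter. Section 3 treats optimality and parameter inference, and Section 4 treats regret. The proofs are in Appendices A and B.

## 2 Online Decision Making and Low-Rank Estimation

### 2.1 Sequential Decision Making with Bounded Memory

**Assumption 1.** (i) The entries of the $X_t$ are i.i.d. $N(0,1)$ and the $\xi_t$ are i.i.d. $N(0,\sigma^2)$, independently of each other and of the parameters.

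(ii) Independently for the two actions, $M_i=U_iV_i^\top$ with
$$(U_i,V_i)\sim N\big((U_i^{\rm init},V_i^{\rm init}),\ \epsilon_0I/d\big).$$
The initial factors are known, and both of their $r\times r$ Gram matrices converge to $(1-\epsilon_0)I_r$.

The nonzero singular values of $M_i$ thus tend to one.

A *$b$-bit procedure* has a state $S_t\in\{0,1\}^b$. It chooses $a_t=1$ with a probability $\pi_t(X_t)$, where the function $\pi_t$ is determined by $S_{t-1}$. It then computes $S_t$ from $(S_{t-1},X_t,a_t,y_t)$. Estimates are functions of the state. All these maps are arbitrary measurable functions. They may depend on $t$, the model constants, the initial factors and a random seed, none of which counts as memory.

**Assumption 2.** The policy is sign-symmetric: $\pi_t(X)+\pi_t(-X)=1$ for almost every $X$.

This holds for the greedy, $\varepsilon$-greedy, softmax and Thompson sampling policies built on any estimates, with ties broken at random. No exploration is required.

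**Lemma 2.1.** *Under Assumptions 1 and 2, the process can be constructed so that the actions are i.i.d. fair coins, and the observations of action $i$ are, up to sign changes $(X,y)\mapsto(-X,-y)$, successive terms of a stream of i.i.d. samples from*
$$y=\langle M_i,X\rangle+\xi.\tag{3}$$
*Given the coins, the other action's parameter and stream, and independent auxiliary variables, a $b$-bit procedure for (1) is a $b$-bit one-pass procedure for (3).*

Until Section 4 we therefore consider one stream (3). We drop the index $i$, write $\theta=(U,V)$, and let $n$ count the observations in the stream.

### 2.2 Online Low-Rank Estimation via a Newton Filter

**Lemma 2.2.** *Equation (2) has exactly one positive $C^1$ solution on $[0,\infty)$ with $\epsilon'<0$. Put*
$$\lambda_\alpha(e)=\frac1e-\frac1{\epsilon_0}-\int_0^\alpha\psi(\epsilon(u),e)\,du.$$
*There are $\kappa,\eta_0>0$ such that, for all $\alpha\le\bar\alpha$, we have $\lambda_\alpha'<0$ on $(0,\epsilon(\alpha)+\eta_0]$ and $\lambda_\alpha(\epsilon(\alpha)+\eta_0)\le-3\kappa$.*

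The filter keeps a mean $\mu=(\hat U,\hat V)$ and a precision matrix $K$. Its estimate is $\hat M=\hat U\hat V^\top$. It updates once per block of $m$ observations, where $\log d\ll m\ll d$. In block $j=0,1,\dots$ it uses the constants
$$\epsilon=\epsilon\Big(\frac{jm}{dr}\Big),\quad q=1-\epsilon,\quad s=\sigma^2+r\epsilon^2,\quad v=s+2rq\epsilon,\quad\gamma=\frac mv.$$
Let $H(X)$ be the symmetric map $(A,B)\mapsto(XB,X^\top A)$. It is the Hessian of $(U,V)\mapsto\langle X,UV^\top\rangle$.

**Algorithm 1 (Newton filter).** Start from $\mu=(U^{\rm init},V^{\rm init})$ and $K=(d/\epsilon_0)I$. In each block:

1. Let $\bar U,\bar V$ be orthonormal polar factors of $\hat U,\hat V$. Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue at least $2\kappa d$.
2. For each observation compute $\rho_t=y_t-\langle\hat M,X_t\rangle$ and $g_t=\sqrt q\,(X_t\bar V,X_t^\top\bar U)$. Add $\rho_t^2$, $\rho_tg_t$, $g_tg_t^\top$ and $\rho_tX_t$ to running sums, and discard the observation.
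3. Put $z=(I-\bar U\bar U^\top)\big(\sum\rho_tX_t\big)(I-\bar V\bar V^\top)/(\sum\rho_t^2)^{1/2}$. Update, in this order,
$$K\leftarrow K+\frac1s\sum g_tg_t^\top-\sqrt\gamma\,\Pi H(z)\Pi+\gamma\epsilon I,\qquad\mu\leftarrow\mu+\frac1sK^{-1}\sum\rho_tg_t.$$

Stored numbers are rounded to multiples of $d^{-100}$. A block is skipped if $\sum\rho_t^2<1$, if $\|z\|>3\sqrt d$, or if a stored number would exceed $d^{10}$ in magnitude. The sign changes in Lemma 2.1 do not affect the filter. With $m\asymp d/\log d$ it takes $O(d^2\log d)$ arithmetic operations per observation.

### 2.3 Explanation of the Form of the Update

Write $\Delta=\theta-\mu=(A,B)$. Then
$$D:=M-\hat M=A\hat V^\top+\hat UB^\top+AB^\top.$$
The first two terms act on a context through the short vector $g_t$, and the filter keeps their full least squares information. The last term acts through the whole context. The filter treats it as extra noise of variance $r\epsilon^2$, and recovers part of its information through $z$. The sum that defines $z$ is, apart from weights, the debiasing correction of Han, Sun and Zhang. Here it enters as curvature.

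Let $\mathbf G$ have rows $g_t^\top$, and write $\Pi\Delta=(A_\Pi,B_\Pi)$. Step 3 multiplies the density of $N(\mu,K^{-1})$ by $e^{\ell}$ and renormalizes, where
$$\ell(\theta)=\log\frac{\phi_s(\rho-\mathbf G\Delta)}{\phi_v(\rho)}+\sqrt\gamma\,\langle z,A_\Pi B_\Pi^\top\rangle-\frac\gamma2\big(\epsilon\|\Delta\|^2-r\epsilon^2\big).\tag{4}$$
The two sources of information produce the two terms of $\psi$. Equation (2) involves the whole history because each observation is linearized once, at the accuracy available when it arrives.

### 2.4 Convergence Analysis of Low-Rank Estimation

**Theorem 2.3.** *Let Assumption 1 hold, $\log d\ll m\ll d$ and $n/(dr)\to\alpha<\bar\alpha$. Algorithm 1 uses $O(d^2\log d)$ bits, and after $n$ observations*
$$\|\hat M-M\|_F^2\xrightarrow{p}\mathcal R(\alpha).$$

As $\alpha\to\infty$, (2) gives $\epsilon(\alpha)\sim\varsigma/\alpha$. Hence $\mathcal R(\alpha)\sim2dr\sigma^2/n$, the parametric error for $2dr$ unknowns.

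## 3 Optimality and Parameter Inference

### 3.1 Asymptotic Sufficiency and the Lower Bound

Run an arbitrary $b$-bit procedure beside the filter, on the same data. Let $\mathcal H_n$ be generated by its seed, its state $S_n$, and both memories at the ends of all completed blocks.

**Theorem 3.1.** *Let Assumption 1 hold, $m=o(d)$, $b+d^2\log d=o(md^2)$ and $n\le\bar\alpha dr$. Then*
$$\mathrm{KL}\Big(\mathrm{Law}(\theta\mid\mathcal H_n)\,\Big\|\,N(\mu,K^{-1})\Big)=o_p(d).$$

Any $b=o(d^3)$ is covered by a suitable $m$. This gives our main result.

**Theorem 3.2.** *Let Assumption 1 hold and $n/(dr)\to\alpha$. The estimate $\tilde M$ of any procedure with $o(d^3)$ bits satisfies*
$$\|\tilde M-M\|_F^2\ge\mathcal R(\alpha)-o_p(1).$$

**Remark 1.** The cubic threshold is sharp up to a logarithm. For $e\le a\le1$ we have $e\psi(a,e)\le\min\{3/4,\,2e/a^2\}$. Multiply (2) by $\epsilon(\alpha)$, and use the first bound on the last unit of time and the second bound before it. This gives $\epsilon(1)\ge\epsilon_0/4$ and
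$$\epsilon(\alpha)\ge\frac{\epsilon(\alpha-1)^2}{4+8\alpha}\qquad(\alpha\ge1).$$
So $\mathcal R(\alpha)$ is bounded away from zero uniformly in $\sigma$. With $O(d^3\log d)$ bits one can store the data, and nuclear norm methods have squared error $O(\sigma^2/\alpha)$ once $\alpha$ exceeds an absolute constant (Candès and Plan, 2011). The ratio of the two errors is unbounded as $\sigma\to0$.

### 3.2 Parameter Inference

For each entry of $M$, form the central interval of probability $\vartheta\in(0,1)$ for the corresponding entry of $U'V'^\top$, where $(U',V')\sim N(\mu,K^{-1})$.

**Corollary 3.3.** *Under the conditions of Theorem 3.1, let $\mathcal E$ be any $\mathcal H_n$-measurable set of at least $cd^2$ entries. The expected fraction of entries in $\mathcal E$ covered by their intervals converges to $\vartheta$.*

## 4 Optimal Regret

We return to (1), with $n$ now counting rounds. Define
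$$\mathrm{Reg}_n=\mathbb E\sum_{t\le n}\Big(\max_i\langle M_i,X_t\rangle-\langle M_{a_t},X_t\rangle\Big).$$

**Theorem 4.1.** *Let Assumption 1 hold, $\langle\mathbb EM_1,\mathbb EM_0\rangle\to0$ and $n/(2dr)\to\alpha<\bar\alpha$. Every procedure with $o(d^3)$ bits that satisfies Assumption 2 has*
$$\liminf_{d\to\infty}\frac{\mathrm{Reg}_n}{d}\ge\frac{2r^{3/2}}{\sqrt\pi}\int_0^\alpha\epsilon(u)\,du.$$
*For the greedy policy based on one copy of Algorithm 1 per action, $\mathrm{Reg}_n/d$ converges to the right-hand side.*

## Appendix A. Proof of Main Theorems

The proof compares two quantities in each block: the information that any bounded memory gains, and the increase in the filter's log-density at the truth. Their difference is bounded by a term linear in the current divergence from the filter, so Gronwall's inequality applies.

The theorems concern arbitrary sequences of procedures and therefore hold uniformly over procedures. We may thus fix the seed and assume the procedure is deterministic. All $o(\cdot)$ terms are uniform over the $O(d/m)$ blocks.

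### A.1 Preliminaries

Let $\mathcal T_j$ record both memories at the starts of blocks $0,\dots,j$. Put $\mathsf G_j=N(\mu_j,K_j^{-1})$, and let $\mathsf{KL}_j$ be the divergence of $\mathrm{Law}(\theta\mid\mathcal T_j)$ from $\mathsf G_j$.

For large $d$ we always have $K_j\succeq\kappa dI$. Indeed, the indefinite term in the update acts only on the range of $\Pi$ and has norm at most $3\sqrt{\gamma d}=o(d)$. The term $\gamma\epsilon I$ dominates the rounding error.

Talagrand's (1996) inequality states that $W_2^2(\nu,N(\mu,K^{-1}))\le2\|K^{-1}\|\,\mathrm{KL}(\nu\|N(\mu,K^{-1}))$. So there is a *twin* $\theta'$, with law $\mathsf G_j$ given $\mathcal T_j$, such that $\delta=\|\theta-\theta'\|$ satisfies
$$\mathbb E[\delta^2\mid\mathcal T_j]\le\frac{2\,\mathsf{KL}_j}{\kappa d}.\tag{5}$$
We draw it independently of the contexts and noise of block $j$. Primes mark quantities formed from the twin.

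**Regular states.** Put $R_0=\sqrt{2r/\kappa+1}+\sqrt{2r+1}+1$, and let $\omega_d\to0$ be the sequence from Lemma A.1 below. State $j$ is *regular* if:

- $\|\mu_j\|\le R_0$;
- $\mathrm{rank}(I-\Pi)\le\omega_dd$;
- $\mathbb E[A'^\top A'\mid\mathcal T_j]$ and $\mathbb E[B'^\top B'\mid\mathcal T_j]$ are within $\omega_d$ of $\epsilon I_r$.

Let $\tau$ be the first irregular index, and write $\mathbb E_j[\,\cdot\,]=\mathbb E[\,\cdot\;1\{j<\tau\}]$. At a regular state, $\|K^{-1}\|\le C/d$ gives three facts about the twin.

- **(G1)** $A'^\top A'$ and $B'^\top B'$ equal $\epsilon I+o(1)$ in every $L^p$.
- **(G2)** The projection of $\Delta'$ onto a given subspace of dimension $o(d)$ is $o(1)$ in every $L^p$.
- **(G3)** The matrix $A'B'^\top$ has mean of Frobenius norm $O(d^{-1/2})$. Its covariance operator $\Gamma_2$ has $\|\Gamma_2\|\le C/d^2$ and $\mathrm{tr}\,\Gamma_2=r\epsilon^2+o(1)$. The same holds for $A_\Pi'B_\Pi'^\top$.

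For (G3), note that $\langle X,A'B'^\top\rangle$ has mean $\frac12\mathrm{tr}(K^{-1}H(X))$ and variance $\frac12\mathrm{tr}[(K^{-1}H(X))^2]$, while $\|H(X)\|_F^2=2r\|X\|_F^2$. The trace statements follow from (G1) and (G2). Odd Gaussian moments vanish, so $\mathrm{Cov}(D')=\Gamma_1+\Gamma_2$. Here $\Gamma_1$ is the covariance of $A'\hat V^\top+\hat UB'^\top$, and $\|\Gamma_1\|\le C/d$.

Write $\delta_+$ for $\delta$ plus a deterministic $o(1)$ term. On $\{j<\tau\}$, outside an event of probability $o(1)$, both $\theta$ and $\theta'$ are bounded and
$$A^\top A-\epsilon I,\quad B^\top B-\epsilon I,\quad\bar U^\top A,\quad\bar V^\top B,\quad\hat U-\sqrt q\,\bar U,\quad\hat V-\sqrt q\,\bar V\quad\text{are all }O(\delta_+).\tag{6}$$
The first four bounds follow from (G1) and (G2). The last two follow by expanding $U^\top U=I+o_p(1)$ and $V^\top V=I+o_p(1)$. Consequently
$$\|D\|_F^2=r\epsilon^2+2rq\epsilon+O(\delta_+),\qquad\|\hat M\|_F^2=rq^2+O(\delta_+).\tag{7}$$

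**The likelihood of a block.** Define $P^\perp X=(I-\bar U\bar U^\top)X(I-\bar V\bar V^\top)$ and $P=I-P^\perp$, so that $P$ has rank at most $2dr$. Stack the contexts as rows of an $m\times d^2$ matrix $\mathbf X$, and put $\mathbf X_\parallel=\mathbf XP$ and $\mathbf X_\perp=\mathbf XP^\perp$.

Let $\mathsf P_\theta$ be the law of $(\mathbf X,\rho)$. Under the reference law $\mathsf Q$, the matrix $\mathbf X$ is standard Gaussian and $\rho\sim N(0,vI)$ is independent of it. Rotate $\mathbb R^m$ so that $\rho$ points along the first axis. The first row of $\mathbf X_\perp$ is then $z$, and we call the remaining rows $\mathbf X_-$. Put
$$W=(\rho,\mathbf X_\parallel,z),\qquad\zeta=\rho-\mathbf X_\parallel D=(\zeta_1,\zeta_-),$$
$$\nu_\theta=\|P^\perp D\|_F^2,\qquad s_\theta=\sigma^2+\nu_\theta,\qquad v_\theta=\sigma^2+\|D\|_F^2.$$
Then $d\mathsf P_\theta/d\mathsf Q=\Lambda_\theta\Xi_\theta$, where
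$$\Lambda_\theta=\frac{\phi_{\sigma^2}(\zeta_1-\langle z,D\rangle)\,\phi_{s_\theta}(\zeta_-)}{\phi_v(\rho)},\qquad\Xi_\theta=\frac{\phi_{\sigma^2}(\zeta_--\mathbf X_-D)}{\phi_{s_\theta}(\zeta_-)}.$$
Since $\mathbb E_{\mathsf Q}[\Xi_\theta\mid W]=1$, the factor $\Lambda_\theta$ is the likelihood ratio of $W$. Under $\mathsf P_\theta$ we have $\|\zeta\|^2\sim s_\theta\chi^2_m$, and Gaussian conditioning gives
$$z\mid(\rho,\mathbf X_\parallel)\sim N\Big(\frac{\zeta_1}{s_\theta}P^\perp D,\ \ P^\perp-\frac{P^\perp D\otimes P^\perp D}{s_\theta}\Big).\tag{8}$$
On an enlarged probability space we can therefore write
$$z=P^\perp\mathsf Z_j+F_j,\qquad\|F_j\|_F\le\|\zeta\|/\sqrt{s_\theta}+|N_j|,\tag{9}$$
where $N_j$ is standard normal and $\mathsf Z_j$ is a standard Gaussian matrix independent of $\theta$, the past, $\rho$ and $\mathbf X_\parallel$.

By (9) and $m\gg\log d$, the probability that a block is skipped before $\|\mu\|$ exceeds $R_0$ is smaller than every power of $d$. The quantities below have polynomially bounded moments, and $K\succeq\kappa dI$. Hence skipping and rounding change each expectation by $O(1/d)$, and we omit them.

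We also use a consequence of the Hanson–Wright inequality and a net on the sphere of $\mathbb R^m$. For a standard Gaussian $\mathbf X$ with $m$ rows and a fixed matrix $\Gamma$,
$$\big(\mathbb E\|\mathbf X\Gamma\mathbf X^\top-(\mathrm{tr}\,\Gamma)I_m\|^2\big)^{1/2}\le C\big(\sqrt m\|\Gamma\|_F+m\|\Gamma\|\big).\tag{10}$$

The next three lemmas are proved in Appendix B.

**Lemma A.1.** *There is a sequence $\omega_d\to0$ for which the following holds with probability tending to one. Every state $j$ with $\max_{i<j}\|\mu_i\|\le R_0$ satisfies the last two regularity conditions, and $\mathrm{tr}\,K_j\le Cd^2$.*

**Lemma A.2.** *Let $I_j$ be the mutual information between $\theta$ and $\mathcal T_{j+1}$, given the realized value of $\mathcal T_j$. Then*
$$\mathbb E_jI_j\le\mathbb E_j\log\Lambda_\theta+Cm\,\mathbb E_j\delta^2+o(m).$$

**Lemma A.3.** *We have*
$$\mathbb E_j\log\frac{\mathsf G_{j+1}(\theta)}{\mathsf G_j(\theta)}\ge\mathbb E_j\log\Lambda_\theta-Cm\,\mathbb E_j\delta^2-o(m).$$

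### A.2 Proof of Theorem 3.1

By the chain rule,
$$\mathbb E\,\mathsf{KL}_{(j+1)\wedge\tau}-\mathbb E\,\mathsf{KL}_{j\wedge\tau}=\mathbb E_jI_j-\mathbb E_j\log\frac{\mathsf G_{j+1}(\theta)}{\mathsf G_j(\theta)}.$$
Lemmas A.2 and A.3, with (5), bound the right side by $C(m/d)\,\mathbb E\,\mathsf{KL}_{j\wedge\tau}+o(m)$. We have $\mathsf{KL}_0=o(1)$, and there are $J=\lfloor n/m\rfloor=O(d/m)$ blocks. Gronwall's inequality gives $\mathbb E\,\mathsf{KL}_{J\wedge\tau}=o(d)$.

Apply (5) at the index $J\wedge\tau$. With probability tending to one, $\delta\le1$, $\|\theta\|^2\le2r+1$ and $\|\theta'-\mu_{J\wedge\tau}\|^2\le2r/\kappa+1$. Hence $\|\mu_{J\wedge\tau}\|\le R_0$. Together with Lemma A.1, this shows that $\mathbb P(\tau\le J)\to0$.

Fewer than $m$ observations follow the last complete block. Conditioning also on $S_n$ therefore raises the expected divergence by at most $m\,\mathbb E\|M\|_F^2/(2\sigma^2)=o(d)$. ∎

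### A.3 Proof of Theorems 2.3 and 3.2

The filter stores $O(d^2)$ numbers of $O(\log d)$ bits each. For Theorem 2.3 take $b=0$. For Theorem 3.2 choose $\bar\alpha>\alpha$, and choose $m$ as in Theorem 3.1.

Take a twin given $\mathcal H_n$. Then $\delta\to0$ in probability, and (7) proves Theorem 2.3. The matrix $D'$ has mean $O(d^{-1/2})$ and covariance of norm $O(1/d)$, and $\|D-D'\|_F=o_p(1)$. Hence
$$\langle M-\hat M,N\rangle=o_p(1)\quad\text{for every }\mathcal H_n\text{-measurable }N\text{ with }\|N\|_F\le1.\tag{11}$$
Let $N$ be the direction of $\tilde M-\hat M$. Then
$$\|M-\tilde M\|_F^2\ge\|M-\hat M\|_F^2-\langle M-\hat M,N\rangle^2=\mathcal R(\alpha)-o_p(1).\qquad∎$$

### A.4 Proof of Corollary 3.3

Choose $(j_1,j_2)$ uniformly from $\mathcal E$. The twin entry $M'(j_1,j_2)$ is covered with probability exactly $\vartheta$. Since $\|M-M'\|_F=o_p(1)$, we have $d\,|M(j_1,j_2)-M'(j_1,j_2)|=o_p(1)$. It remains to show that $dM'(j_1,j_2)$ is unlikely to lie within $o(1)$ of a rescaled endpoint.

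Since $\mathrm{tr}\,K\le Cd^2$, the diagonal entries of $K/d$ at the coordinates $U(j_1,1)$ and $V(j_2,1)$ are $O_p(1)$. The variance of a Gaussian coordinate given all the others is the reciprocal of its diagonal precision. So $\sqrt d\,|V'(j_2,1)|$ is bounded away from zero in probability. Given all coordinates except $U'(j_1,1)$, the variable $dM'(j_1,j_2)$ is then normal, with variance bounded away from zero in probability. ∎

### A.5 Proof of Theorem 4.1

Run one filter per action beside the procedure. Consider a round $t$ with $t/(2dr)\to u$. By Lemma 2.1, each action has been observed $(u+o_p(1))dr$ times. Moreover, (11) holds for each action, with the other action's parameter and stream included in the seed. Applying it twice gives
$$\langle\hat M_1,\hat M_0\rangle=\langle M_1,\hat M_0\rangle+o_p(1)=\langle M_1,M_0\rangle+o_p(1)=o_p(1).$$
By (7), $\|\hat M_1-\hat M_0\|_F\to\sqrt{2r}\,(1-\epsilon(u))$ in probability, while $\|M_1-M_0\|_F\to\sqrt{2r}$.

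Put $N_t=\mathbb E_X[\pi_t(X)X]$, so that $\|N_t\|_F\le1/\sqrt{2\pi}$. The expected regret of the round is
$$\mathbb E\|M_1-M_0\|_F/\sqrt{2\pi}-\mathbb E\langle M_1-M_0,N_t\rangle.$$
By (11), the inner product is at most $\|\hat M_1-\hat M_0\|_F/\sqrt{2\pi}+o_p(1)$, with equality for the greedy policy. It is also uniformly integrable. The regret of the round is therefore at least $\sqrt{r/\pi}\,\epsilon(u)-o(1)$, with equality for the greedy policy. Summing over rounds completes the proof. ∎

## Appendix B. Supporting Technical Results

### B.1 Proof of Lemma 2.1

Toss a fair coin $a_t$ and take the next pair $(X,y)$ from stream $a_t$. Keep its sign with probability $\pi_t(X)$ if $a_t=1$, and with probability $1-\pi_t(X)$ if $a_t=0$. Otherwise negate the pair.

On $\{a_t=1\}$ the resulting context has sub-density
$$\tfrac12\phi_1(X)\big[\pi_t(X)+1-\pi_t(-X)\big]=\phi_1(X)\pi_t(X),$$
and the case $a_t=0$ is the same. The noise is symmetric and plays no part in choosing the sign, so it remains independent $N(0,\sigma^2)$. The construction therefore has the law of (1). Once the other inputs are fixed, the rounds between two uses of stream $i$ merely apply fixed maps to the state. ∎

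### B.2 Proof of Lemma 2.2

Change variables to $a=\epsilon(u)$, and put $w(a)=-du/da$. Equation (2) becomes
$$\frac1e-\frac1{\epsilon_0}=\int_e^{\epsilon_0}\psi(a,e)w(a)\,da.$$
By differentiation, this is equivalent to
$$e^2\psi(e,e)w(e)=1-\int_e^{\epsilon_0}h(a,e)w(a)\,da,\qquad h=-e^2\partial_e\psi.\tag{12}$$
Here $\psi(e,e)>0$ on $(0,\epsilon_0]$, and direct computation gives $h>0$ and $\partial_eh>0$. So (12) is a linear Volterra equation of the second kind. It has a unique continuous solution on $(0,\epsilon_0]$, this solution is smooth, and $w(\epsilon_0)>0$.

Suppose $w$ has a largest zero $e_*$. The derivative of the right side of (12) at $e_*$ is $-\int_{e_*}^{\epsilon_0}\partial_eh(a,e_*)\,w(a)\,da<0$. Then $w<0$ just to the right of $e_*$, a contradiction. Thus $w>0$. Since $\psi$ is bounded, $\int_0^{\epsilon_0}w=\infty$. This proves existence and uniqueness.

Finally, $-e^2\lambda_\alpha'(e)=1-\int_0^\alpha h(\epsilon(u),e)\,du$ is nonincreasing in $e$. By (12) it is positive at $e=\epsilon(\alpha)$, where $\lambda_\alpha$ vanishes. Compactness of $[0,\bar\alpha]$ gives $\eta_0$ and $\kappa$. ∎

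### B.3 Proof of Lemma A.1

**Step 1: a reference matrix.** Given the past, $g_t/\sqrt q$ is Gaussian, and its covariance differs from $I$ by a bounded matrix of rank at most $2r^2$. So $g_t=\sqrt q(\mathsf g_t+e_t)$, where $\mathsf g_t$ is standard normal and independent of the past, and $\|e_t\|$ has bounded moments. The $\mathsf g_t$ and the matrices $\mathsf Z_j$ of (9) are jointly independent.

Define $K_j^\circ$ by the same recursion as $K_j$, with $g_t$ replaced by $\sqrt q\,\mathsf g_t$ and $\Pi H(z)\Pi$ replaced by $H(\mathsf Z_j)$.

**Step 2: its spectrum.** For a probability law $\nu$ write $e_\nu(\lambda)=\int(x+\lambda)^{-1}d\nu(x)$. We use the following form of the Marchenko–Pastur theorem (Silverstein and Bai, 1995). Let $\mathsf A$ be a symmetric $p\times p$ matrix whose spectral law tends to a compactly supported $\nu_0$. Let $\mathsf g_1,\dots,\mathsf g_n$ be standard normal and independent of it, with $n/p\to c_0$. Let the empirical law of bounded weights $w_t\ge0$ tend to $\chi$. Then the spectral law of $\mathsf A+p^{-1}\sum w_t\mathsf g_t\mathsf g_t^\top$ tends to a law $\nu$ that satisfies, for large $\lambda$,
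$$e_\nu(\lambda)=e_{\nu_0}\Big(\lambda+c_0\int\frac{w\,d\chi(w)}{1+w\,e_\nu(\lambda)}\Big).$$

Apply this to $K_j^\circ/d$ with $jm/(dr)\to\alpha$. Then $c_0=\alpha/2$, and the weights are $2(1-\epsilon)/(\varsigma+\epsilon^2)$. Put $\bar v(u)=\varsigma+2\epsilon(u)-\epsilon(u)^2$. The law $\nu_0$ is a semicircle with center $a_0=1/\epsilon_0+\int_0^\alpha\epsilon/\bar v$ and variance $b_0=\int_0^\alpha1/\bar v$, so that $1/e_{\nu_0}(\lambda)=\lambda+a_0-b_0e_{\nu_0}(\lambda)$. Substitution gives
$$\lambda_\alpha(e_\nu(\lambda))=\lambda.$$
By Lemma 2.2, $e_\nu$ continues real-analytically to $(-3\kappa,\infty)$. By Stieltjes inversion, it cannot continue across the point corresponding to the left end of the support. Hence $\nu$ is supported in $[3\kappa,\infty)$ and $\int x^{-1}d\nu=\epsilon(\alpha)$.

Let $f$ be bounded and Lipschitz, and let $E$ be a matrix of bounded norm. By the Gaussian Poincaré inequality, $d^{-1}\mathrm{tr}[Ef(K_j^\circ/d)]$ has variance $O(d^{-2})$. It therefore concentrates simultaneously for all $j$. In particular, only $o_p(d)$ eigenvalues of $K_j^\circ/d$ lie below $2.5\kappa$, uniformly in $j$.

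The law of $K_j^\circ$ is invariant under $(A,B)\mapsto(AO,BO)$ for orthogonal $O$, and under $(A,B)\mapsto(B,A)$. Take $f(x)=1/\max(x,\kappa)$. It follows that the $r\times r$ partial traces of $d^{-1}f(K_j^\circ/d)$, over the rows of $A$ and over the rows of $B$, both equal $\epsilon I+o_p(1)$, uniformly in $j$.

**Step 3: comparison.** Stop both recursions when $\|\mu\|$ first exceeds $R_0$. The difference $K_j-K_j^\circ$ has three parts.

- The vectors $e_t$ contribute $O(d)$ in Frobenius norm, in $L^2$. Indeed, the stacked $\mathsf g_t$ have operator norm $O(\sqrt d)$ and the stacked $e_t$ have Frobenius norm $O(\sqrt d)$.
- The matrices $F_i$ contribute $O(m)$ per block, and so $O(d)$ in total.
- The remainder is the martingale $\sum_i\sqrt{\gamma_i}\,[H(\mathsf Z_i)-\Pi_iH(P_i^\perp\mathsf Z_i)\Pi_i]$. Since $\mathbb EH(\mathsf Z)^2=dI$, its increments have conditional second moment at most $Cmd\,(1+\mathrm{rank}(I-\Pi_i))$.

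By the Hoffman–Wielandt inequality,
$$\mathrm{rank}(I-\Pi_i)\le\#\{\text{eigenvalues of }K_i^\circ/d\text{ below }2.5\kappa\}+Cd^{-2}\|K_i-K_i^\circ\|_F^2.\tag{13}$$
Put $u_j=d^{-3}\,\mathbb E\max_{i\le j}\|K_i-K_i^\circ\|_F^2$. Doob's inequality gives $u_j\le o(1)+C(m/d)\sum_{i<j}u_i$, so $u_j=o(1)$.

The rank condition now follows from (13). Also $K_j^{-1}=d^{-1}f(K_j/d)$, and $f$ is Lipschitz for the Frobenius norm, so the partial traces transfer from $K_j^\circ$ to $K_j$. The bound $\mathrm{tr}\,K_j^\circ\le Cd^2$, which holds with probability tending to one, transfers as well. ∎

### B.4 A Gaussian Comparison Lemma

**Lemma B.1.** *Let $m\to\infty$, $m=o(d)$ and $k\le3m$. Let $Y\in\mathbb R^k$ be a quadratic polynomial of a standard Gaussian vector $G$:*
$$\omega^\top Y=\omega^\top\mathbb EY+L(\omega)^\top G+\tfrac12\big(G^\top N(\omega)G-\mathrm{tr}\,N(\omega)\big).$$
*Suppose that $\|N(\omega)\|\le C\|\omega\|/\sqrt d$ and $\|\mathbb EY\|=o(\sqrt m)$. Suppose also that $\|\mathrm{Cov}(Y)-\Sigma_*\|=o(1)$, where $0\preceq\Sigma_*\preceq CI$. If $f>0$ and $\|\nabla\log f(y)\|\le C(\sqrt m+\|y\|)$, then*
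$$\mathbb E[f(Y);\ \|Y\|^2\le Cm]\le e^{o(m)}\,\mathbb Ef(Y_*),\qquad Y_*\sim N(0,\Sigma_*).$$

*Proof.* For complex $\omega$ with $\|\omega\|^2=O(m)$,
$$\log\mathbb Ee^{\omega^\top Y}=\omega^\top\mathbb EY-\tfrac12\log\det(I-N)-\tfrac12\mathrm{tr}\,N+\tfrac12L^\top(I-N)^{-1}L=\tfrac12\omega^\top\Sigma_*\omega+o(m).$$
This is because the terms beyond second order are bounded by $C\|N\|(\|N\|_F^2+\|L\|^2)\le C\|\omega\|^3/\sqrt d$.

Fix $h\in(0,1)$. Let $\xi\sim N(0,I_k)$ be independent of $Y$ and $Y_*$, and put $\Sigma_h=\Sigma_*+h^2I$. For $\|y\|^2=O(m)$ put $a=\Sigma_h^{-1}y$. The density of $Y+h\xi$ at $y$ is
$$(2\pi)^{-k}\int e^{-(a+i\omega)^\top y}\,\mathbb Ee^{(a+i\omega)^\top(Y+h\xi)}\,d\omega.$$
On $\|\omega\|^2\le C_2m$, the integrand has modulus at most $\exp(-\frac12y^\top\Sigma_h^{-1}y-\frac12\omega^\top\Sigma_h\omega+o(m))$. Elsewhere use $|\mathbb Ee^{(a+i\omega)^\top Y}|\le\mathbb Ee^{a^\top Y}$. The factor $e^{-h^2\|\omega\|^2/2}$ then makes that part negligible when $C_2=C_2(h)$ is large. So the density is at most $e^{o(m)}\phi_{\Sigma_h}(y)$.

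Since $\mathbb P(\|\xi\|^2\le2k)\ge1/2$, the gradient bound and the density bound give
$$\mathbb E[f(Y);\|Y\|^2\le Cm]\le e^{C'hm+o(m)}\,\mathbb E[f(Y_*+h\xi);\ \|Y_*+h\xi\|^2\le C'm].$$
The event $\|\xi\|^2\le m/h$ contributes at most $e^{C''\sqrt h\,m}\,\mathbb Ef(Y_*)$ to the last expectation. Its complement contributes at most $f(0)e^{C''m-m/(4h)}$. By Jensen's inequality, $\mathbb Ef(Y_*)\ge f(0)e^{-C''m}$. The constants $C'$ and $C''$ do not depend on $h$, so letting $h\to0$ finishes the proof. ∎

### B.5 Proof of Lemma A.2

Fix a regular state and put $\beta=\mathrm{tr}\,\Gamma_1\le C$. Call $\mathbf X$ *typical* if:

- $\|\mathbf X\|\le2d$, and $\|\sum_t\omega_tX_t\|\le C\sqrt d\,\|\omega\|$ for all $\omega\in\mathbb R^m$;
- as a function of the twin, $(\mathbf X_\parallel D',\mathbf X_\perp D')$ has mean of norm at most one, and covariance within $o(1)$ of $\mathrm{diag}(\beta I,r\epsilon^2I)$ in operator norm.

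These conditions are invariant under rotations of $\mathbb R^m$. By a net argument, (G3) and (10), they hold with probability $1-o(1)$.

Let $S$ consist of both memories at the end of the block and the indicator of typicality. It takes at most $2^{b'}$ values, where $b'=o(md^2)$. The likelihood ratio of $(W,S)$ is $\Lambda_\theta R_\theta$, with $R_\theta=\mathbb E_{\mathsf Q}[\Xi_\theta\mid W,S]$.

In this proof $\zeta$ is formed from the twin. Let $\mathcal G$ be the event that $\mathbf X$ is typical, $\|\rho\|^2+\|\zeta\|^2\le C_1m$, and $s_{\theta'}$ is within a suitable $o(1)$ of $s$. For large $C_1$, the probability of $\mathcal G^c\cap\{j<\tau\}$ is $o(1)$. Let $\mathbb E'$ denote expectation when $\theta'\sim\mathsf G_j$ and the block is drawn from $\mathsf P_{\theta'}$. We claim that
$$\mathbb E'[R_{\theta'}1_{\mathcal G}]\le e^{o(m)}.\tag{14}$$

**Step 1: two data sets with the same summary.** Under $\mathsf Q$, let $\tilde{\mathbf X}_-$ be a conditionally independent copy of $\mathbf X_-$ given $(W,S)$, and form $\tilde\Xi$ from it. The two resulting data sets are typical together. We have
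$$\mathbb E'[R_{\theta'}1_{\mathcal G}]=\mathbb E_{\mathsf Q}\mathbb E_{\theta'}[\Lambda_{\theta'}R_{\theta'}^21_{\mathcal G}]=\mathbb E_{\mathsf Q}\mathbb E_{\theta'}[\Lambda_{\theta'}\Xi_{\theta'}\tilde\Xi_{\theta'}1_{\mathcal G}].\tag{15}$$

Consider the overlap $O=\mathbf X_-\Gamma_2\tilde{\mathbf X}_-^\top$. For typical $\mathbf X$ we have $\|\mathbf X_-\Gamma_2\|\le C/d$, so $\|O\|_F$ is a $(C/d)$-Lipschitz function of $\tilde{\mathbf X}_-$. For an unconditioned Gaussian $\tilde{\mathbf X}_-$, its mean is $O(m/d)$.

Choose $\eta\to0$ with $\eta m\to\infty$ and $b'=o(\eta md^2)$. Gaussian concentration and the bound $\mathbb E_{\mathsf Q}[1/\mathsf Q(S\mid W)]\le2^{b'}$ give
$$\mathsf Q\big(\mathbf X\text{ typical},\ \|O\|_F^2>\eta m\big)\le2^{b'}e^{-c\eta md^2}.$$
This is the only place where the memory bound is used. The integrand in (15) is at most $e^{Cm}$, so this event contributes $o(1)$.

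**Step 2: integrating over the twin.** Fix typical data with $\|\rho\|^2\le C_1m$ and $\|O\|_F^2\le\eta m$. Put
$$Y=(Y_0,Y_1,Y_2)=(\mathbf X_\parallel D',\ \mathbf X_\perp D',\ \tilde{\mathbf X}_-D'),$$
so that $\zeta=\rho-Y_0$. On $\mathcal G$, the integrand in (15) is at most $e^{o(m)}f(Y)/\phi_v(\rho)$, where
$$f(Y)=\frac{\phi_{\sigma^2}(\zeta-Y_1)\,\phi_{\sigma^2}(\zeta_--Y_2)}{\phi_s(\zeta_-)}.$$
If $\|Y\|^2/m$ exceeds a large constant, the integrand is at most one on $\mathcal G$.

Otherwise we apply Lemma B.1. Its condition on $N(\omega)$ follows from typicality, $\|H(X)\|=\|X\|$ and $\|K^{-1}\|\le C/d$. In the comparison law, $Y_0\sim N(0,\beta I)$ is independent of $(Y_1,Y_2)$, and $Y_1$ and $Y_2$ each have covariance $r\epsilon^2I$. The only cross-covariance is $O$, between $Y_2$ and the last $m-1$ coordinates of $Y_1$. We rescale $O$ by a factor $1-o(1)$ if needed, so that $\|O\|\le r\epsilon^2$.

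Integrating out $Y_1$ and $Y_2$ leaves $\phi_s(\zeta_1)\phi_\Omega(\zeta_-,\zeta_-)/\phi_s(\zeta_-)$, where
$$\Omega=\begin{pmatrix}sI&O\\O^\top&sI\end{pmatrix},\qquad\sigma^2I\preceq\Omega\preceq2sI.$$
Write $(\zeta_-,\zeta_-)^\top\Omega^{-1}(\zeta_-,\zeta_-)=\zeta_-^\top(2I/s-\Psi)\zeta_-$. Then $\Psi\preceq I/s$ and $\|\Psi\|_F\le C\|O\|_F$. Also $\det(\Omega/s)\ge e^{-C\|O\|_F^2}$. Therefore
$$\mathbb Ef(Y_*)\le e^{o(m)}\,\mathbb E\big[\phi_s(\zeta)e^{\zeta_-^\top\Psi\zeta_-/2}\big]=e^{o(m)}\,\phi_{s+\beta}(\rho)\det\Big(I-\frac{s\beta}{s+\beta}\Psi\Big)^{-1/2}.$$
The equality uses that $\rho$ lies along the first axis, so that $\zeta_-$ is centered. Since $\beta/(s+\beta)\le1-c$, the determinant factor is at most $e^{C\sqrt m\|\Psi\|_F}=e^{o(m)}$. Finally, $\mathbb E_{\mathsf Q}[\phi_{s+\beta}(\rho)/\phi_v(\rho)]=1$. This proves (14).

**Step 3: from the twin to the truth.** Condition on $\mathcal T_j$, draw the data from $\mathsf P_\theta$, and put
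$$\mathcal D=\mathbb E\,\mathrm{KL}(\mathsf P_\theta\|\mathsf P_{\theta'})=\frac{m}{2\sigma^2}\,\mathbb E\|M-M'\|_F^2.$$
The variational bound for mutual information and the data processing inequality give
$$I_j\le\mathbb E\log(\Lambda_\theta R_\theta)\le\mathcal D+\mathbb E\log\Lambda_{\theta'}+\mathbb E\log R_{\theta'}.$$
By Gibbs' inequality, $\mathbb E\log\Lambda_{\theta'}\le\mathbb E\log\Lambda_\theta$. By the Donsker–Varadhan inequality and (14),
$$\mathbb E[1_{\mathcal G}\log R_{\theta'}]\le\mathbb E\log(1+R_{\theta'}1_{\mathcal G})\le\mathcal D+o(m).$$
We always have $\log R_{\theta'}\le\frac m2\log(s_{\theta'}/\sigma^2)+\|\zeta\|^2/(2\sigma^2)$. So, after averaging over regular states, Cauchy–Schwarz bounds the contribution of $\mathcal G^c$ by $o(m)$. Lastly, $\|M-M'\|_F\le(\|\theta\|+\|\theta'\|)\delta$ gives $\mathbb E_j\mathcal D\le Cm\,\mathbb E_j\delta^2+o(m)$. ∎

### B.6 Proof of Lemma A.3

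By (4), $\log(\mathsf G_{j+1}/\mathsf G_j)=\ell-\log\int e^\ell\,d\mathsf G_j$.

**Step 1: the normalizer.** Put $K_1=K-\sqrt\gamma\,\Pi H(z)\Pi+\gamma\epsilon I$ and $N=K^{-1/2}(K_1-K)K^{-1/2}$. Gaussian integration gives
$$\log\int e^\ell\,d\mathsf G_j=\frac{\gamma r\epsilon^2}2-\frac12\log\det(I+N)+\log\frac{\phi_{sI+\mathbf GK_1^{-1}\mathbf G^\top}(\rho)}{\phi_v(\rho)}.$$
Since $\|z\|\le3\sqrt d$, we have $\|N\|=o(1)$ and $\|N\|_F^2\le Cm$. Thus $\log\det(I+N)=\mathrm{tr}\,N-\frac12\|N\|_F^2+o(m)$.

Let $\bar D$ and $\bar\Gamma$ be the mean and covariance of $A_\Pi'B_\Pi'^\top$. Then
$$\mathrm{tr}\,N=\gamma\epsilon\,\mathrm{tr}\,K^{-1}-2\sqrt\gamma\,\langle z,\bar D\rangle,\qquad\|N\|_F^2=2\gamma\langle z,\bar\Gamma z\rangle+o(m).$$
Regularity gives $\mathrm{tr}\,K^{-1}=2r\epsilon+o(1)$. By (9) and (G3), both displayed quantities have mean $2\gamma r\epsilon^2+o(m)$. So the first two terms of the normalizer cancel in expectation, up to $o(m)$.

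By (10) and $\|N\|=o(1)$, the matrix $\mathbf GK_1^{-1}\mathbf G^\top-2rq\epsilon I$ has operator norm $o(1)$ in $L^2$. Since $v=s+2rq\epsilon$, the last term of the normalizer also has mean $o(m)$.

**Step 2: the two log-likelihoods.** Condition on $\mathcal T_j$ and $\theta$. Regressing $\zeta$ on $\rho$ gives $\mathbb E\zeta_1^2\le ms_\theta^2/v_\theta+s_\theta$ and $\mathbb Ez=(\mathbb E\|\rho\|/v_\theta)P^\perp D$. By (8) and (4),
$$\frac2m\mathbb E\log\Lambda_\theta\le\log\frac v{s_\theta}-1+\frac{v_\theta}v+\frac{\nu_\theta}{v_\theta}+o(1),$$
$$\frac2m\mathbb E\,\ell(\theta)=\log\frac vs-\frac{\tilde s}s+\frac{v_\theta}v+\frac{2\langle P^\perp D,A_\Pi B_\Pi^\top\rangle}{\sqrt{vv_\theta}}-\frac{\epsilon\|\Delta\|^2-r\epsilon^2}v+o(1),$$
where $\tilde s=\sigma^2+\|D-\sqrt q(A\bar V^\top+\bar UB^\top)\|_F^2$. These expressions grow at most polynomially in $\|\theta\|$, so we may restrict to the event on which (6) holds. Write $\approx$ for equality up to $O(\delta_+^2)$. We need three estimates.

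- The matrix in $\tilde s$ has $P^\perp$-component $P^\perp D$ and $P$-component $O(\delta_+)$. Hence $\tilde s\approx s_\theta$.
- We have $\nu_\theta\approx\mathrm{tr}(A^\top A\,B^\top B)\approx\epsilon\|\Delta\|^2-r\epsilon^2$, because the last difference is $\mathrm{tr}[(A^\top A-\epsilon I)(B^\top B-\epsilon I)]$.
- Each entry of $A^\top(I-\bar U\bar U^\top)(A-A_\Pi)$ is a quadratic form in $\Delta$ of bounded norm and rank $o(d)$. By (G2) it is $O(\delta_+^2)$ outside an event of probability $o(1)$, and the same holds for $B$. Hence $\langle P^\perp D,A_\Pi B_\Pi^\top\rangle\approx\nu_\theta$.

Subtracting the two displays gives
$$\frac2m\mathbb E[\log\Lambda_\theta-\ell(\theta)]\le\Big(\frac{s_\theta}s-1-\log\frac{s_\theta}s\Big)+\nu_\theta\Big(\frac1{\sqrt{v_\theta}}-\frac1{\sqrt v}\Big)^2+O(\delta_+^2).$$
By (6) and (7), $s_\theta-s$ and $v_\theta-v$ are $O(\delta_+)$. The right side is therefore $O(\delta^2)+o(1)$. Together with Step 1, this proves the lemma. ∎
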